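# A Canonical Form for Distributed Optimization Algorithms with Arbitrary Memory and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear first-order algorithms by which a network of agents minimizes an average of local functions. Sundararajan, Van Scoy, and Lessard found a five-parameter canonical form for algorithms with two states per agent and one communication round per iteration. We give a canonical form for any number $s$ of states and any number $r$ of rounds. It has $rs^2+2s-3$ parameters, which are unique and minimal in number. We then ask what resources a canonical form needs if its coefficients are computed rationally from the transfer function. We show that $m\ge s$ states and $\rho\ge r$ rounds suffice when $\rho(m-s+1)\ge rs-1$, and that this condition is necessary when $r=1$ or $\rho=r$. In particular, two states and one round is the only case in which such a form costs nothing extra.

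## 1 Introduction

A group of $n\ge2$ agents, linked by an undirected graph, seeks the point
$$x^\star:=\arg\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x),$$
where only agent $i$ can evaluate $\nabla f_i$. Algorithms for this problem combine gradient evaluations with averaging among neighbors, and one algorithm can be written in many ways. Sundararajan, Van Scoy, and Lessard [1] removed this ambiguity for algorithms with two states and one communication round, such as NIDS [2]. Their class omits AugDGM [3], which uses two rounds. It also omits momentum methods [4, 5], such as the three-state iteration
$$\begin{aligned}x^{k+1}&=Wx^k-\alpha g^k+\beta(x^k-x^{k-1}),\\ g^{k+1}&=Wg^k+\nabla f(x^{k+1})-\nabla f(x^k).\end{aligned}\tag{Heavy-ball}$$
Here variables are stacked over the agents, $W$ is a gossip matrix, and $\nabla f$ applies $\nabla f_i$ to block $i$.

Later work treats larger classes. Particular families are analyzed and designed in [6, 7, 8], equivalence is tested through transfer functions in [9], and general first-order methods are factored in [10]. The closest result is that of Van Scoy and Lessard [11]. They characterize valid distributed algorithms of any order by their transfer functions, and split each into an optimizer and a consensus estimator. These works do not determine how many parameters describe the algorithms with given memory and communication, or what a canonical form for them costs to run. We address both questions for the following class.

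**Algorithm properties.** *For $s\ge2$ and $r\ge1$, the class $\mathcal A(s,r)$ consists of the algorithms with these properties.*

- **P1.** *An agent carries at most $s$ vectors in $\mathbb R^d$ from one iteration to the next.*
- **P2.** *An iteration contains one local gradient evaluation and at most $r$ sequential communication rounds, in any order. A round applies the graph Laplacian to any number of variables.*
- **P3.** *All other operations are linear. Their coefficients are scalars that do not depend on the iteration, agent, graph, or objective.*

The class of [1] is $\mathcal A(2,1)$.

### 1.1 Canonical form

Fix $0<\mu\le M$ and an interval $\Lambda=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$.

**Assumption 1.** The Laplacian $L$ is symmetric, its kernel is spanned by $\mathbf 1$, and its nonzero eigenvalues lie in $\Lambda$. Each $f_i$ is $\mu$-strongly convex with $M$-Lipschitz gradient.

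The canonical form is specified by real polynomials $p_1,\dots,p_{s-1}$ and $q_1,\dots,q_s$ in one variable, subject to
$$\deg p_j,\ \deg q_j\le rj\quad(j<s),\qquad \deg q_s\le rs-1,\qquad q_{s-1}(0)=0.\tag{1}$$
Their free coefficients form a vector $\theta\in\mathbb R^\nu$, where
$$\nu:=rs^2+2s-3.$$

> **Canonical Form**
>
> **Initialization:** $x_1^0=\dots=x_{s-1}^0=w^0=0$.
>
> **For** $k=0,1,2,\dots$
>
> *Gradient computation*
> $$y^k=x_1^k,\qquad u^k=\nabla f(y^k)\tag{C.1}$$
> *Communication and state update*
> $$x_j^{k+1}=x_j^k+x_{j+1}^k-q_j(L)y^k-p_j(L)u^k\qquad(j\le s-2)\tag{C.2}$$
> $$x_{s-1}^{k+1}=x_{s-1}^k+q_s(L)w^k-q_{s-1}(L)y^k-p_{s-1}(L)u^k\tag{C.3}$$
> $$w^{k+1}=w^k-Ly^k\tag{C.4}$$

This is an observer companion form joined to the integrator $w$ of [1]. It uses $s$ states and $rs-1$ rounds, and Theorem 3 trades the extra rounds for memory. With $\delta:=z-1$, its transfer function (see Section 2) is $G_\theta=N/D$, where
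$$N=-\delta P,\qquad P=\sum_{j=1}^{s-1}p_j(\lambda)\delta^{s-1-j},\qquad D=\delta^s+\sum_{j=1}^{s-1}q_j(\lambda)\delta^{s-j}+\lambda q_s(\lambda).\tag{2}$$
For $(s,r)=(2,1)$, the five parameters of [1] are recovered from $p_1=\alpha(1-\zeta_3\lambda)$, $q_1=\zeta_1\lambda$, and $q_2=\zeta_0+\zeta_2\lambda$.

**Technical conditions.**

- **T1.** *$G_\theta(\cdot,0)$ has a pole at $z=1$.* This holds if $p_{s-1}(0)\ne0$.
- **T2.** *$G_\theta(\cdot,\lambda)$ vanishes at $z=1$ for each $\lambda\in\Lambda$.* This holds if $q_s$ has no root in $\Lambda$.
- **T3.** *The greatest common divisor of $N$ and $D$ is $z^k$ for some $k\ge0$.*

### 1.2 Main results

Let $y_i^k$ denote the point at which agent $i$ evaluates its gradient in iteration $k$.

**Definition 1 (Convergence and equivalence).** An algorithm is *convergent* if, whenever Assumption 1 holds, $y_i^k\to x^\star$ for all $i$ from an initial state that does not depend on the $f_i$. Two algorithms are *equivalent* if they have the same transfer function.

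Equivalent algorithms started at zero produce the same $y^k$ for every Laplacian and every objective. The first theorem shows that the canonical form cannot converge to a wrong point. It is proved in Appendix 5.1.

**Theorem 1 (Sufficiency).** *Suppose T1, T2, and Assumption 1 hold. If the iterates $y^k$ of the canonical form converge, then $y_i^k\to x^\star$ for all $i$.*

The second theorem extends the existence, uniqueness, and minimality theorem of [1] to all $s$ and $r$. It is proved in Appendix 5.2.

**Theorem 2 (Necessity).** *Each convergent algorithm in $\mathcal A(s,r)$ is equivalent to the canonical form for exactly one $\theta\in\mathbb R^\nu$ satisfying T3. This $\theta$ also satisfies T1 and T2.*

*The number $\nu$ is minimal. Consider a family of algorithms of any fixed size whose coefficients are locally Lipschitz functions of $\nu'$ real parameters. If it contains an equivalent of every convergent algorithm in $\mathcal A(s,r)$, then $\nu'\ge\nu$.*

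Let $\Theta$ be the set of parameter vectors that arise in Theorem 2.

**Definition 2 (Rational canonical form).** A *rational canonical form with $m$ states and $\rho$ rounds* assigns to each $\theta\in\Theta$ an algorithm in $\mathcal A(m,\rho)$ with transfer function $G_\theta$. We require that $\Theta$ split into finitely many pieces, on each of which the coefficients are fixed rational functions of $\theta$.

This covers every recipe that applies a bounded number of arithmetic operations and comparisons to the transfer function coefficients, including the recipe of [1]. Any such form has $m\ge s$ and $\rho\ge r$ (see Section 2). The third theorem, proved in Appendix 5.3, describes which pairs $(m,\rho)$ are possible.

**Theorem 3 (Memory versus communication).** *Let $m\ge s$ and $\rho\ge r$.*

*(i) A rational canonical form with $m$ states and $\rho$ rounds exists if*
$$\rho\,(m-s+1)\ge rs-1.\tag{3}$$
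*It can be chosen so that its state, started at zero, converges whenever $y^k$ and $w^k$ in (C.1)–(C.4) do.*

*(ii) Every rational canonical form satisfies $\rho(m-s+1)\ge r(s-1)$. If $\rho=r$, it satisfies (3).*

Thus (3) is necessary and sufficient when $r=1$ or $\rho=r$. In the remaining cases the two thresholds differ by $r-1<\rho$, so they determine the least memory only to within one state. Taking $\rho=r$ gives the following.

**Corollary 1.** *The least number of states of a rational canonical form with no extra rounds is $2s-2$ if $r=1$, and $2s-1$ if $r\ge2$. Hence $\mathcal A(s,r)$ contains a rational canonical form for itself only when $(s,r)=(2,1)$.*

Section 2 states the three lemmas behind these results. Section 3 applies the canonical form to known algorithms.

## 2 Transfer functions and their realizations

Suppose $r_2$ rounds precede the gradient evaluation and $r_1=r-r_2$ follow it. An algorithm in $\mathcal A(s,r)$ then reads
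$$\xi^{k+1}=A(L)\xi^k+B(L)u^k,\qquad y^k=C(L)\xi^k,\qquad u^k=\nabla f(y^k).\tag{4}$$
Here $A,B,C$ are polynomial matrices of sizes $s\times s$, $s\times1$, $1\times s$ and degrees at most $r,r_1,r_2$. The notation $A(L)$ means $\sum_jL^j\otimes A_j\otimes I_d$. Conversely, each such triple defines an algorithm in $\mathcal A(s,r)$.

On the eigenspace of $L$ with eigenvalue $\lambda$, the zero-state map from $u$ to $y$ has transfer function
$$G(z,\lambda)=C(\lambda)\bigl(zI-A(\lambda)\bigr)^{-1}B(\lambda)=\sum_{k\ge1}g_k(\lambda)z^{-k}.$$
From the zero state, $y^k=\sum_{j=1}^kg_j(L)\nabla f(y^{k-j})$, so $G$ determines the iterates.

The pole and zero conditions below are due to [1] and also appear in [11]. We reprove them under Definition 1 in Appendix 5.4.

**Lemma 1.** *If (4) is convergent, then $G(\cdot,0)$ has a pole at $z=1$, and $G(\cdot,\lambda)$ vanishes at $z=1$ for each $\lambda\in\Lambda$.*

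The next lemma builds an algorithm from common zeros of a numerator and a denominator. Let $J$ be an ideal of $\mathbb R[z,\lambda]$ with a basis $b_1,b_2,\dots$ over $\mathbb R[\lambda]$. Give $b_j$ an integer *weight* $\omega_j\ge0$, and set
$$F_t:=\operatorname{span}_{\mathbb R}\{\lambda^kb_j:\ k\ge 0,\ k+\omega_j\le t\}.$$
The weight of a nonzero $\phi\in J$ is the least $t$ with $\phi\in F_t$. Throughout, *monic* means monic in $z$.

**Lemma 2.** *Let $m\ge1$ and $\tau,\rho_1,\rho_2\ge0$ be integers. Put $\rho=\rho_1+\rho_2$ and $J'=\{\phi\in J:\deg_z\phi<m\}$. Assume:*

- *(a) $zF_t\subset F_{t+\rho}$ for all $t$.*
- *(b) $b_1,\dots,b_m$ span $J'$ and have weight at most $\tau$. The element $b_{m+1}$ is monic of $z$-degree $m$ and has weight $\tau+\rho_2$. All later weights are at least $\tau$.*
- *(c) $Y\subset\mathbb R^2$ is finite, and evaluation $F_{\tau-1}\to\mathbb R^Y$ is bijective.*
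- *(d) $\chi,\psi\in F_{\tau+\rho_2}$ vanish on $Y$, $\chi$ is monic of $z$-degree $m$, and $\psi\in J'$.*

*Then there are $v\in(J')^m$ and polynomial matrices $A,B,C$ of degrees at most $\rho,\rho_1,\rho_2$ such that $(zI-A)v=B\chi$ and $Cv=\psi$. In particular, $\psi/\chi$ is the transfer function of an algorithm in $\mathcal A(m,\rho)$.*

Counting the coefficients in (1) does not prove minimality, because convergent real algorithms with $s$ states might fill only a thin subset of $\mathbb R^\nu$. The last lemma excludes this. Lemmas 2 and 3 are proved in Appendices 5.5 and 5.6.

**Lemma 3.** *The set $\Theta$ contains an open subset $\mathcal U$ of $\mathbb R^\nu$ on which $N$ and $D$ are coprime, and which meets the subspace $\Sigma=\{p_1=\dots=p_{s-2}=0\}$.*

For almost every $\theta\in\mathcal U$, the function $G_\theta$ has order $s$ in $z$, and $g_1=-p_1$ has degree $r$. This forces $m\ge s$ and $\rho\ge r$ in Definition 2.

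## 3 Converting algorithms to canonical form

A convergent algorithm is converted in three steps.

1. Write it as (4) and reduce $G$ to lowest terms with a monic denominator.
2. Multiply numerator and denominator by a power of $z$ so that the denominator has $z$-degree $s$.
3. Expand both in powers of $\delta$ and read off $p_j$ and $q_j$ from (2).

**Table 1.** Canonical parameters, with $W=I-L$. Only the first row lies in $\mathcal A(2,1)$.

| Algorithm | $(s,r)$ | $p_1,\dots,p_{s-1}$ | $q_1,\dots,q_s$ |
|---|---|---|---|
| NIDS [2] | $(2,1)$ | $\alpha(1-\lambda/2)$ | $\lambda,\quad 1/2$ |
| AugDGM [3] | $(2,2)$ | $\alpha(1-\lambda)^2$ | $2\lambda,\quad\lambda$ |
| Heavy-ball [4] | $(3,1)$ | $\alpha,\quad\alpha$ | $1-\beta+2\lambda,\quad(2-\beta)\lambda+\lambda^2,\quad\lambda$ |
| Nesterov [5] | $(3,1)$ | $\alpha(1+\beta),\quad\alpha$ | $1-\beta+(2+\beta)\lambda,\quad(2-\beta)\lambda+(1+\beta)\lambda^2,\quad\lambda$ |

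**Remark 1 (Related realization problems).** For one round, (4) is a Fornasini–Marchesini model [12] in the variables $1/z$ and $\lambda/z$, up to transposition. Building determinantal representations from curves through prescribed points goes back to Dixon [13], and the elimination in Lemma 2 is a border basis reduction [14]. Boralevi et al. [15] write a bivariate polynomial of degree $k$ as a determinant of size $2k-1$ with entries affine in its coefficients. Theorem 3 concerns a different problem: the numerator and denominator are realized together, and the matrix must have the form $zI-A(\lambda)$.

### 3.1 Example: heavy-ball

Take $x^k$, $x^{k-1}$, and $g^k-\nabla f(x^k)$ as states, so that $(s,r)=(3,1)$. The updates give $(\delta+\lambda)g=\delta u$ and $(\delta(z-\beta)+\lambda z)y=-\alpha zg$. Therefore
$$G=\frac{-\delta(\alpha\delta+\alpha)}{\delta^3+(1-\beta+2\lambda)\delta^2+\bigl((2-\beta)\lambda+\lambda^2\bigr)\delta+\lambda^2},$$
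which is the third row of Table 1. The class $\mathcal A(3,1)$ has $12$ parameters. By Theorem 3, it has a rational canonical form with three states and two rounds, and another with four states and one round. It has none with three states and one round.

## 4 Conclusion

Convergent algorithms with $s$ states and $r$ rounds are described uniquely by $rs^2+2s-3$ parameters, and no fewer suffice. Beyond two states and one round, a rational canonical form needs extra memory or extra communication. We found this cost exactly for one-round algorithms and for forms that add no rounds. A gap of at most one state remains when $\rho>r\ge2$.

## 5 Appendix

We write $|\phi|_\rho$ for the degree of a polynomial when $z$ has degree $\rho$ and $\lambda$ has degree $1$. For a vector or matrix we take the maximum over entries. This degree is additive on products of polynomials. If $A$ is $m\times m$ of degree at most $\rho$, then
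$$|\det(zI-A)|_\rho=\rho m,\qquad|\operatorname{adj}(zI-A)|_\rho\le\rho(m-1).\tag{5}$$
By additivity, a monic factor of $\det(zI-A)$ of $z$-degree $h$ has degree exactly $\rho h$.

### 5.1 Proof of Theorem 1

If $y^k$ converges, so does $u^k$. Let $\bar y^k,\bar u^k$ be their components along an eigenvector of $L$ with eigenvalue $\lambda$. Write $G_\theta(\cdot,\lambda)=N_\lambda/D_\lambda$ in lowest terms. Because the initial state is zero, the difference equation $D_\lambda(z)\bar y=N_\lambda(z)\bar u$ holds. In the limit,
$$D_\lambda(1)\,\bar y^\infty=N_\lambda(1)\,\bar u^\infty.$$

For $\lambda\ne0$, T2 gives $N_\lambda(1)=0\ne D_\lambda(1)$, so $\bar y^\infty=0$. Hence all agents have the same limit. For $\lambda=0$, T1 gives $D_0(1)=0\ne N_0(1)$, so the gradients at this limit sum to zero. The limit is therefore $x^\star$. ∎

### 5.2 Proof of Theorem 2

**Existence.** By (5), both $C\operatorname{adj}(zI-A)B$ and $\det(zI-A)$ have $|\cdot|_r\le rs$. Cancel their monic greatest common divisor. This gives $G=\hat N/\hat D$ in lowest terms, where $\hat D$ is monic of $z$-degree $\sigma\le s$, $\deg_z\hat N<\sigma$, and $|\hat N|_r,|\hat D|_r\le r\sigma$.

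Lemma 1 gives $\hat N(1,\lambda)=0$ for all $\lambda\in\Lambda$, so $\delta$ divides $\hat N$. Since $G(\cdot,0)$ has a pole at $1$, it follows that $\delta^2$ divides $\hat D(z,0)$. In particular $\sigma\ge2$.

Set $(N,D)=z^{s-\sigma}(\hat N,\hat D)$ and expand in powers of $\delta$. The degree bounds and the two divisibility properties are exactly (1) and (2). In the same way, $(\hat N,\hat D)$ has this form with $\sigma$ in place of $s$. Condition T3 holds by construction, and T1 and T2 hold by Lemma 1.

**Uniqueness.** If T3 holds and $N/D=G$, then $(N,D)=z^k(\hat N,\hat D)$. Comparing $z$-degrees gives $k=s-\sigma$, and the pair $(N,D)$ determines $\theta$.

**Minimality.** Let $\Phi(\theta)$ list the coefficients of $g_1,\dots,g_{2s}$ for $G_\theta$. This is a polynomial map. A strictly proper function of order at most $s$ over the field $\mathbb R(\lambda)$ is determined by its first $2s$ Markov parameters. So $\Phi$ is injective on the set $\mathcal U$ of Lemma 3.

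By the constant rank theorem, $\Phi$ has rank $\nu$ somewhere in $\mathcal U$, and $\Phi(\mathcal U)$ has Hausdorff dimension $\nu$. For the competing family, the same coefficients are locally Lipschitz functions of $\nu'$ parameters. Their range has dimension at most $\nu'$ and contains $\Phi(\mathcal U)$. Hence $\nu'\ge\nu$. ∎

### 5.3 Proof of Theorem 3

#### Part (i)

Cancel the common power of $z$ from $N$ and $D$. By Appendix 5.2, this replaces $s$ by some $\sigma\le s$, which preserves (3). So we may assume that $N$ and $D$ are coprime. We apply Lemma 2 with
$$h=m-s,\qquad\tau=\rho h,\qquad\rho_1=\rho-r+1,\qquad\rho_2=r-1.$$

**The ideal.** By coprimality, the canonical form has characteristic polynomial $D$. Let $e_1/D,\dots,e_s/D$ be the transfer functions from $u$ to $x_1,\dots,x_{s-1},w$. Then $e_1=N$, $\deg_ze_j<s$, and
$$\begin{aligned}\delta e_j&=e_{j+1}-q_je_1-p_jD\qquad(j\le s-2),\\ \delta e_{s-1}&=q_se_s-q_{s-1}e_1-p_{s-1}D,\\ \delta e_s&=-\lambda e_1.\end{aligned}\tag{6}$$
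Let $J$ be the $\mathbb R[\lambda]$-span of
$$(b_1,b_2,\dots):=(e_1,\dots,e_s,\ D,\ zD,\ z^2D,\dots).$$
By (6), $J$ is an ideal. It contains $N$, which is a unit in the $s$-dimensional algebra $\mathbb R(\lambda)[z]/(D)$. So $e_1,\dots,e_s$ span that algebra and are independent. Hence the $b_j$ form a basis of $J$.

Assign the weights
$$\omega_j=\max\{r(j+1)-1-\rho,\,0\}\quad(j<s),\qquad\omega_s=0,\qquad\omega_{s+1+k}=r-1+\rho k\quad(k\ge0).$$
For $j<s$ we have $\omega_j\le rj-1$. So the right side of the $j$th equation in (6) has weight at most $r(j+1)-1\le\omega_j+\rho$. The right side of the last equation has weight at most $r\le\rho$. Also $zb_j=b_{j+1}$ for $j>s$. This proves (a).

By (3), $rs-1-\rho\le\tau$, so every $e_j$ has weight at most $\tau$. The same is true of $z^kD$ for $k<h$. The element $b_{m+1}=z^hD$ has weight $\tau+\rho_2$, and later weights are larger. This proves (b).

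**Auxiliary factors.** Put $\ell_\varepsilon=z-\varepsilon-\varepsilon^2\lambda^\rho$. We claim that, apart from a number of values of $\varepsilon$ bounded in terms of $s$ and $r$,
$$\phi\in\mathbb R[z,\lambda],\quad\ell_\varepsilon\phi\in F_t\quad\Longrightarrow\quad\phi\in F_{t-\rho}.\tag{7}$$

By Bézout's theorem, $N$ and $D$ have at most $(rs)^2$ common complex zeros. Each is a zero of $\ell_\varepsilon$ for at most two values of $\varepsilon$. For all other $\varepsilon$, the Nullstellensatz makes $\ell_\varepsilon$ invertible modulo $(N,D)\subset J$. Then $\ell_\varepsilon\phi\in J$ implies $\phi\in J$.

Now let $\phi\in J$ have weight $t'$, and let $c\ne0$ be the sequence of its coefficients on the terms $\lambda^{t'-\omega_j}b_j$. By (a), the corresponding sequence for $z\phi$ in weight $t'+\rho$ is $Zc$, where the linear map $Z$ does not depend on $t'$. For $\ell_\varepsilon\phi$ it is $(Z-\varepsilon^2)c$.

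We have $zb_j=b_{j+1}$ for $j>s$, while $zb_j$ involves only $b_1,\dots,b_{s+1}$ for $j\le s$. So every finitely supported eigenvector of $Z$ is supported on the first $s$ coordinates, and there are at most $s$ corresponding eigenvalues. If $\varepsilon^2$ is not one of them, $\ell_\varepsilon\phi$ has weight exactly $t'+\rho$. This proves (7).

**The points.** Choose distinct positive $\varepsilon_1,\dots,\varepsilon_h$ satisfying (7) and $\varepsilon_j+\varepsilon_j^2\lambda_+^\rho<1$. Put $H=\prod_j\ell_{\varepsilon_j}$.

An element of $F_{\tau-1}$ that vanishes on all the real curves $\ell_{\varepsilon_j}=0$ has the form $H\phi$. Applying (7) $h$ times gives $\phi\in F_{-1}=0$. So evaluations at points of these curves span the dual of $F_{\tau-1}$, and a basis among them gives a set $Y$ satisfying (c). Condition (d) holds for $\chi=HD$ and $\psi=HN$. Lemma 2 now yields an algorithm in $\mathcal A(m,\rho)$ with transfer function $N/D$.

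**Rationality.** The number of excluded $\varepsilon$ is bounded independently of $\theta$. So is the degree of an element of $F_{\tau-1}$ restricted to a curve. Hence the $\varepsilon_j$ and $Y$ can be taken from a fixed finite list. Use the first choice for which the evaluation matrix in (c) is nonsingular. The proof of Lemma 2 only inverts this matrix and performs ring operations, so the coefficients are piecewise rational in $\theta$.

**The state.** The new state has transfer function $v/(HD)$. The entries of $v$ are $\mathbb R[\lambda]$-combinations of $e_1,\dots,e_s$ and of $z^kD$ with $k<h$. The roots of $H(\cdot,\lambda)$ lie in $(0,1)$ for $\lambda\in[0,\lambda_+]$. So the new state is a stable causal filter of $x_1,\dots,x_{s-1},w,u$. By (C.1) and (C.2), all these signals converge when $y$ and $w$ do. The initial cancellation changes neither $y$ nor $w$.

#### Part (ii)

Put $h=m-s$. Both inequalities hold if $h\ge s-1$, so assume $h\le s-2$.

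**A generic realization.** On $\Sigma$, the polynomial $P=p_{s-1}(\lambda)$ does not involve $z$. Split the pieces in Definition 2 further according to the number of rounds before the gradient evaluation. By Lemma 3, some piece meets $\Sigma$ in a Zariski dense subset of $\Sigma$.

Let $K$ be the field of real rational functions on $\Sigma$. The formulas on that piece give an $m$-state realization $(A,B,C)$ of $N/D$ over $K$. Its degrees are at most $\rho,\rho_1,\rho_2$, where $\rho_1+\rho_2=\rho$. Over $K$ we have three facts.

1. $N$ and $D$ are coprime, because they are coprime at a point of $\Sigma$.
2. $P$ has degree $r(s-1)$, and $q_s$ is irreducible of degree $rs-1$. Indeed, their coefficients are independent indeterminates.
3. The ideal $(P,D)$ is prime.

To see the third, note that $\lambda$ is invertible modulo $P$. So $K[z,\lambda]/(P,D)$ is a localization of $\mathbb R[\Sigma][z,\lambda^{\pm1}]/(P,D)$. The two relations merely eliminate the constant coefficients of $P$ and $q_s$, so this ring is a domain.

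**Splitting the common factor.** Let $X=\operatorname{adj}(zI-A)$. By coprimality, $\det(zI-A)=DH$ and $CXB=NH$, with $H$ monic of $z$-degree $h$. By Jacobi's identity, every $2\times2$ minor of $X$ is divisible by $\det(zI-A)$. Hence
$$(XB)_i(CX)_j-X_{ij}\,CXB=\sum_{k,l}C_kB_l\,(X_{il}X_{kj}-X_{ij}X_{kl})\equiv0\pmod{DH}.\tag{8}$$
So $H$ divides every product $(XB)_i(CX)_j$. By unique factorization, $H=H_1H_2$, where $H_1$ divides all entries of $XB$ and $H_2$ divides all entries of $CX$. Take both monic, with $z$-degrees $h_1$ and $h_2$.

Let $v$ and $g$ be the remainders of $XB/H_1$ and $CX/H_2$ on division by $D$. This division does not raise $|\cdot|_\rho$, since $|D|_\rho=\rho s$. From (5) and (8),
$$v_ig_j\in(N,D),\qquad|v|_\rho\le\rho(m-1-h_1)+\rho_1,\qquad|g|_\rho\le\rho(m-1-h_2)+\rho_2.\tag{9}$$

Call a nonzero polynomial column $x$ *null* if $\deg_zx<s$ and $(zI-A)x\equiv0\pmod D$. Define null rows in the same way. We have $(zI-A)v\equiv0$ and $Cv\equiv NH_2\not\equiv0\pmod D$, because $h_2<s$. So $v$ is null, and likewise $g$.

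A null vector has $z$-degree exactly $s-1$. Otherwise $(zI-A)x$ would be a multiple of $D$ of $z$-degree below $s$, hence zero, forcing $x=0$. A null vector also satisfies $x(1,\lambda)\ne0$. Otherwise $x/\delta$ would be null and of lower $z$-degree.

**The bounds.** Since $(N,D)\subset(P,D)$ and the latter is prime, all entries of $v$ or all entries of $g$ lie in $(P,D)$. Replacing $(A,B,C)$ by $(A^{\mathsf T},C^{\mathsf T},B^{\mathsf T})$ if necessary, assume it is $v$. Because $\deg_zv<s$, this means $v=Px$, and $x$ is null. Therefore
$$r(s-1)+\rho(s-1)\le|v|_\rho\le\rho(m-1-h_1)+\rho_1\le\rho m.\tag{10}$$
This gives $\rho(m-s+1)\ge r(s-1)$, which equals (3) when $r=1$.

It remains to exclude $h\le s-2$ when $\rho=r\ge2$. In that case (10) forces $h=s-2$ and equality throughout. Thus $h_1=0$, $\rho_2=0$, and $|x|_r=r(s-1)$. Then (9) gives $|g|_r\le r(s-1)$.

Choose $i,j$ with $x_i(1,\lambda)\ne0$ and $g_j(1,\lambda)\ne0$, and set $z=1$ in (9). Since $N(1,\lambda)=0$ and $D(1,\lambda)=\lambda q_s$, we find that $q_s$ divides
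$$P(\lambda)\,x_i(1,\lambda)\,g_j(1,\lambda).$$
Each factor is nonzero and has degree at most $r(s-1)<rs-1$. This contradicts the irreducibility of $q_s$. ∎

### 5.4 Proof of Lemma 1

Take $L=\lambda(I-\mathbf 1\mathbf 1^{\mathsf T}/n)$ with $\lambda\in\Lambda$, and $f_i(y)=\frac\mu2\|y-c_i\|^2$. The closed loop is linear. Subtracting the trajectory for $c=0$ shows that the zero-state trajectory also converges to the mean of the $c_i$.

Along an eigenvector of $L$, this trajectory has transform
$$-\frac{\mu G}{1-\mu G}\cdot\frac{z}{z-1}\,\bar c,$$
where $G$ is evaluated at the corresponding eigenvalue. Its limit must be $\bar c$ along $\mathbf 1$ and zero in the orthogonal directions. By the final value theorem, $\mu G/(1-\mu G)$ tends to $-1$ and $0$, respectively, as $z\downarrow1$. So $G(\cdot,0)$ has a pole at $1$, and $G(\cdot,\lambda)$ vanishes there. ∎

### 5.5 Proof of Lemma 2

By (b), $F_{\tau-1}\subset J'$. By (c), for each $j\le m$ there is a unique
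$$v_j\in\lambda^{\tau-\omega_j}b_j+F_{\tau-1}$$
that vanishes on $Y$.

Let $\phi\in J'\cap F_{\tau+k}$ vanish on $Y$. For $t=\tau+k,\dots,\tau$ in turn, cancel the terms of weight $t$ by subtracting real multiples of $\lambda^{t-\tau}v_j$. The remainder lies in $F_{\tau-1}$ and vanishes on $Y$, so it is zero. Hence
$$\phi=\sum_{j=1}^mc_j(\lambda)v_j,\qquad\deg c_j\le k.\tag{11}$$

Applying (11) to $\psi$ gives $C$. Next let $B_j(\lambda)$ be the coefficient of $z^m$ in $zv_j$, which is also its coefficient on $b_{m+1}$. Since $zv_j\in F_{\tau+\rho}$, we have $\deg B_j\le\rho_1$. So $zv_j-B_j\chi$ lies in $J'\cap F_{\tau+\rho}$ and vanishes on $Y$. Applying (11) to it gives row $j$ of $A$. ∎

### 5.6 Proof of Lemma 3

**A base point.** Fix $0<\beta<1/\lambda_+$. Let $d_1=1-\beta\lambda$ and $d_2=1-2\beta\lambda$, and let $d_3,\dots,d_s$ be distinct constants in $(-1,1)$. Choose distinct nonzero reals $\gamma_1,\dots,\gamma_{r(s-1)}$ at each of which $d_1,\dots,d_s$ take distinct values. For a small $\alpha>0$ chosen below, define $\theta_0\in\Sigma$ by
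$$P=\alpha\prod_i(1-\lambda/\gamma_i),\qquad D=\prod_j\bigl(z-d_j(\lambda)\bigr).$$
Here $N$ and $D$ are coprime. Their resultant in $z$ stays nonzero near $\theta_0$, so they remain coprime there.

**Realizability.** We apply Lemma 2 with $J=\mathbb R[z,\lambda]$, $b_j=z^{j-1}$, $\omega_j=r(j-1)$, $m=s$, $\tau=r(s-1)$, and $(\rho_1,\rho_2)=(0,r)$. Conditions (a) and (b) are immediate. Let
$$Y_0=\bigl\{(d_j(\gamma_i),\gamma_i):\ j\le s-\lceil i/r\rceil\bigr\}.$$
This set has $rs(s-1)/2=\dim F_{\tau-1}$ points.

Suppose $\phi\in F_{\tau-1}$ vanishes on $Y_0$. It has $z$-degree at most $s-2$ and has $s-1$ zeros on each of the lines $\lambda=\gamma_1,\dots,\gamma_r$. So it is divisible by $\prod_{i\le r}(\lambda-\gamma_i)$. The quotient lies in $F_{\tau-1-r}$, and repeating the argument gives $\phi=0$. Thus $Y_0$ satisfies (c).

Each point of $Y_0$ solves $P=D=0$ with nonsingular Jacobian. By the implicit function theorem, for $\theta$ near $\theta_0$ these points continue to real common zeros of $P$ and $D$, and (c) persists. Lemma 2 with $\chi=D$ and $\psi=N$ realizes $G_\theta$ in $\mathcal A(s,r)$.

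**Convergence.** We use a loop transformation and the small gain argument [16]. Put $\eta=(M+\mu)/2$, $\kappa=(M-\mu)/(M+\mu)<1$, and $a(z)=D(z,0)/\delta^2$. Define
$$T_\lambda=\frac{\eta N}{D-\eta N}\quad(\lambda\in\Lambda),\qquad T_0=\frac{-\eta P(z,0)}{\delta a+\eta P(z,0)}.$$
We claim that at $\theta_0$, for small $\alpha$, all roots of these denominators lie in the open unit disk, and $\kappa|T_\lambda|<1$ on the unit circle for all $\lambda\in\Lambda\cup\{0\}$.

For $\lambda\in\Lambda$ this follows by compactness, since $D$ is stable and $N=O(\alpha)$. For $\lambda=0$, one root is $1-\eta\alpha/a(1)+O(\alpha^2)$, where $a(1)>0$. The other roots are near $d_3,\dots,d_s$.

For the gain at $\lambda=0$, note that $-1/T_0=1+\delta a/(\eta\alpha)$. As $z\to1$ on the circle, the direction of $\delta a$ approaches the imaginary axis. So on a small arc around $1$ that does not depend on $\alpha$, we have $|1/T_0|>\kappa$. Off this arc $|\delta a|$ is bounded below, so $|1/T_0|>1$ for small $\alpha$. This proves the claim. Fix such an $\alpha$. By compactness, the claim persists for $\theta$ near $\theta_0$.

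Let $y^\star=\mathbf 1\otimes x^\star$, $u^\star=\nabla f(y^\star)$, and $e=y-y^\star$. Under Assumption 1, $u^k=u^\star+\eta e^k+\Delta^k$ with $\|\Delta^k\|\le\kappa\eta\|e^k\|$. From the zero state,
$$y=\eta^{-1}T(u^\star-\eta y^\star+\Delta),$$
where $T$ acts as $T_\lambda$ on each eigenspace and constants are read as step signals.

We have $T_0(1)=-1$, $T_\lambda(1)=0$ for $\lambda\in\Lambda$, and $\sum_iu_i^\star=0$. So the response to the steps tends exponentially to $y^\star$. Thus $e=e_0+\eta^{-1}T\Delta$ with $e_0\in\ell_2$. On every finite horizon,
$$\|e\|_2\le\|e_0\|_2+\kappa\|T\|_\infty\|e\|_2.$$
Since $\kappa\|T\|_\infty<1$, we get $e\in\ell_2$, and so $y^k\to y^\star$. A small neighborhood of $\theta_0$ therefore serves as $\mathcal U$. ∎
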